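# Lipschitz weighted pushdown automata over Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-deterministic weighted pushdown automata whose value is Lipschitz with respect to the edit distance. The main example is the edit distance to an arbitrary non-empty context-free language. We show that on words generated by a finite Markov chain, the value per letter converges almost surely. We approximate its expected value and distribution in randomised time polynomial in the size of the input, the Lipschitz constant, the hitting time of the chain and the inverse precision.

If the automaton is also subadditive, then its *worst-case* value per letter is the supremum of these averages, and even of its values on periodic words. Hence it can be computed to any precision. This applies to the edit distance to any non-empty context-free language closed under concatenation. The exact values are uncomputable. Approximating the expected value becomes impossible if the Lipschitz condition is dropped or second-order stacks are allowed.

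## 1 Introduction

A non-deterministic weighted automaton charges a word the weight of its cheapest run. If the word is drawn from a Markov chain, the run is chosen only after the whole word is known. Michaliszyn and Otop [17] showed that for finite-state automata the expected charge can be transcendental and is uncomputable in general, but can be approximated. We take up two of their motivations. Non-determinism is needed to express the edit distance to a specification, and probabilistic questions may be a tractable substitute for worst-case ones.

*Context-free specifications.* Matching calls with returns, or checking that a document is well formed, requires a stack. Here the worst-case theory is largely negative: it is undecidable whether the edit distance from a regular language to a context-free one is below a threshold [6]. The average case is difficult even for single languages. For instance, the fraction of unpaired letters in an optimal folding of a random RNA string converges to a constant, which Gadgil and Krishnapur [10] place between 0.034 and 0.231.

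*The Lipschitz condition.* Some restriction is unavoidable, since the value of a pushdown automaton can hinge on whether one halting computation occurs somewhere in the input. We require that a single edit changes the value by at most a constant $L$. Every automaton that accepts some word acquires this property once it may correct its input for a fixed penalty. We restrict neither ambiguity nor the use of the stack.

#### Our contributions

- We prove a law of large numbers for all Lipschitz weighted pushdown automata over all finite Markov chains. We approximate the expected value and the distribution of the limit in randomised time polynomial in the input size, $L$, $1/\epsilon$ and the hitting time of the chain (Theorem 11). The same holds for limit-average pushdown automata with error-correcting transitions (Theorem 12).
- For Lipschitz automata that are also subadditive, we show that the worst-case value per letter is the supremum of the average-case values, and that periodic words suffice. It can therefore be approximated (Theorem 13).
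- We show that the exact problems are undecidable (Theorem 4). The expected value cannot be approximated without the Lipschitz condition (Theorem 5). Neither quantity can be approximated for the edit distance to indexed languages, that is, for second-order stacks (Theorem 6).

We give no complexity bound for the worst-case algorithm, and we leave open whether it needs subadditivity.

#### Applications

- The average cost per letter of repairing a random trace can be approximated for every non-empty context-free specification. In particular, the constants of [10] can be approximated in randomised time polynomial in $1/\epsilon$.
- The worst-case cost per letter of repairing the traces of a finite-state system can be approximated for every specification $K^*$ with $K$ context-free (Corollary 18).

#### Related work

*Weighted automata over Markov chains.* Deterministic automata are treated in [7] and non-deterministic ones in [17]. Both papers concern finite-state control without a stack. The automata of [17] need not be Lipschitz, so the approximation theorem proved there is not a special case of ours.

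*Random words.* Alexander [3] bounded the rate of convergence of the mean length of a longest common subsequence. He combined concentration with a union bound over coarse descriptions of alignments. Section 6 carries this idea over to derivation trees, using a folklore way of cutting trees. The optimisation that remains resembles the analysis of mean-payoff pushdown systems [8].

*Worst-case cost per letter.* The per-letter repair cost between regular languages is computable [4], and finite distance automata can be compared approximately [9]. Theorem 13 is analogous to the Berger–Wang formula [5], which expresses the joint spectral radius through periodic products.

## 2 Preliminaries

We write $w[i,j]$ for the factor of a word $w$ from position $i$ to position $j$. Factors may be empty. The *edit distance* $\mathrm{ed}(u,v)$ is the least number of insertions, deletions and substitutions of letters that turn $u$ into $v$. For a language $K$, let $\mathrm{ed}(u,K)=\min_{v\in K}\mathrm{ed}(u,v)$.

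Let $L\ge1$ be an integer. A function of one or more words is *$L$-Lipschitz* if it is finite and one edit in one argument changes it by at most $L$. A function $f$ is *subadditive* if $f(uv)\le f(u)+f(v)$ for all $u,v$.

**Weighted pushdown automata.** The *head* of a configuration of a pushdown automaton (PDA) consists of the state and the top stack symbol. A transition depends on the head, and either reads a letter or is *silent*. It changes the state and replaces the top symbol by at most two symbols. The initial stack symbol is never removed. Every transition has a non-negative rational weight, written in binary.

A *Sum-PDA* $\mathcal A$ has accepting states. Its value $\mathcal A(w)$ on a finite word is the least total weight of an accepting run, or $\infty$ if there is none. We call $\mathcal A$ Lipschitz or subadditive if this function is. The *rate* of an infinite word $w$ is
$$\limsup_{n\to\infty}\frac{\mathcal A(w[1,n])}{n}.$$

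A *LimAvg-PDA* reads infinite words. A run must read all letters, and its value is $\limsup_n C_n/n$, where $C_n$ is its weight up to and including the $n$-th letter. The value of a word is the infimum over its runs.

An automaton is *tolerant with penalty $L$* if the following hold:

1. At every head, it can read any letter without changing the configuration, with weight at most $L$.
2. Every reading transition of weight $c$ has a silent copy of weight at most $c+L$.

**Example 1.** Let $K$ be a non-empty context-free language. Take a PDA for $K$ with zero weights, and add transitions of weight 1 that skip, insert or replace a letter. The resulting Sum-PDA computes $\mathrm{ed}(\cdot,K)$. It is 1-Lipschitz, and it is subadditive if $K$ is closed under concatenation.

The function studied in [10] is the least number of unmatched letters in a non-crossing matching of letters with their complements. It is computed by a subadditive 2-Lipschitz Sum-PDA.

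### 2.1 Probabilistic semantics

A *Markov chain* $\mathcal M$ has a finite set of states $S$ and an initial state. Each state has a probability distribution over its outgoing edges, which are labelled by letters. Probabilities given to algorithms are rational. A random path generates an infinite word, and it almost surely enters a bottom strongly connected component (BSCC).

The *hitting time* of $\mathcal M$ is the least integer $H\ge1$ that bounds the expected time to get from any state of a BSCC to any other state of that BSCC. It can be computed by solving linear equations. It equals 1 for single-state chains and can be exponential in $|\mathcal M|$ in general.

We use the ergodic theorem, the ergodic decomposition, and the following two results.

*The Azuma–Hoeffding inequality* [16]. Let $Z_0,\dots,Z_n$ be a martingale in which each increment, given the past, lies in an interval of length $D$. For $t>0$, each of the events $Z_n-Z_0\ge t$ and $Z_n-Z_0\le-t$ has probability at most $\exp(-2t^2/(nD^2))$.

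*Kingman's theorem* [12]. Let $T$ preserve a probability measure. If bounded measurable functions $g_n\ge0$ satisfy $g_{n+m}\le g_n+g_m\circ T^n$, then $g_n/n$ converges almost surely and in mean.

### 2.2 Computational questions

We regard the rate (for a Sum-PDA) or the value (for a LimAvg-PDA) as a random variable. Its expected value is $\mathbb E_{\mathcal M}(\mathcal A)$, and $\mathbb D_{\mathcal M,\mathcal A}(\lambda)$ is the probability that it is at most $\lambda$.

A *system* $\mathcal T$ is a finite directed graph with letter-labelled edges and at least one cycle. Let $W_n$ be the largest value of a Sum-PDA $\mathcal A$ on the label of a path of length $n$. The *worst-case rate* is
$$\mathbb W_{\mathcal T}(\mathcal A)=\limsup_n W_n/n .$$
We omit $\mathcal M$ for the uniform distribution, and we omit $\mathcal T$ when all words are allowed. Given a rational $\epsilon>0$, we consider three questions.

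> *The approximate expected value question:* compute $\mathbb E_{\mathcal M}(\mathcal A)$ within $\epsilon$.
>
> *The approximate distribution question:* given a rational $\lambda$, compute a number in $[\mathbb D_{\mathcal M,\mathcal A}(\lambda-\epsilon),\ \mathbb D_{\mathcal M,\mathcal A}(\lambda+\epsilon)]$.
>
> *The approximate worst-case question:* compute $\mathbb W_{\mathcal T}(\mathcal A)$ within $\epsilon$.

The Lipschitz and subadditivity conditions are promises, and $L$ is part of the input.

## 3 Basic properties

Let $f$ be the function computed by an $L$-Lipschitz Sum-PDA. Note that $f(w)\le L|w|+O(1)$.

### 3.1 Grammars and relaxed costs

The usual translation of a PDA into a grammar in Chomsky normal form [11] works with weights and takes polynomial time. When empty and unit rules are eliminated, the least weights of the removed derivations are found by Knuth's algorithm [13].

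We thus fix a grammar with nonterminals $V$, start symbol $X_0$, and rules $X\to YZ$ and $X\to a$ of non-negative weight. For non-empty $w$, the value $f(w)$ is the least weight of a derivation tree of $w$. We may assume that every nonterminal occurs in some such tree.

An *$X$-tree* is a derivation tree with root $X$. An *$(X,Y)$-context* is a derivation $X\Rightarrow^*u'Yv'$ with terminal words $u',v'$, and its *yield* is $(u',v')$. For $X=Y$ we allow the trivial context. The *relaxed costs* are
$$c_X(u)=\min\big(\mathrm{weight}(t)+L\,\mathrm{ed}(u,u')\big),$$
$$c_{X,Y}(u,v)=\min\big(\mathrm{weight}(t)+L\,\mathrm{ed}(u,u')+L\,\mathrm{ed}(v,v')\big).$$
The first minimum is over $X$-trees $t$, where $u'$ is the yield of $t$. The second is over $(X,Y)$-contexts $t$, where $(u',v')$ is the yield of $t$. The function $c_{X,Y}$ is finite everywhere or nowhere.

**Lemma 2.** *The following hold.*

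1. *The functions $c_X$ and the finite functions $c_{X,Y}$ are $L$-Lipschitz and computable in polynomial time.*
2. *$c_{X,X}(u_1u_2,\,v_2v_1)\le c_{X,X}(u_1,v_1)+c_{X,X}(u_2,v_2)$.*
3. *There is a constant $C$ such that $f(u)\le c_X(u)+C$ and $f(uv)\le c_{X,X}(u,v)+C$ for all $X,u,v$.*

*Proof.* The Lipschitz property follows from the triangle inequality. Computing the costs is error-correcting parsing [2]. The $(X,Y)$-contexts are generated by a grammar of linear size that writes a fresh letter $\diamond$ in place of $Y$. The function $u'\diamond v'\mapsto L\,\mathrm{ed}(u,u')+L\,\mathrm{ed}(v,v')$ is computed by a finite weighted automaton with $|u|+|v|+2$ states. We take their product and find a cheapest derivation [13]. The case of $c_X$ is the same.

For (2), nest two optimal contexts.

For (3), fix an $(X_0,X)$-context and an $X$-tree for each $X$. Use them to complete an optimal tree or context to an $X_0$-tree. This adds bounded weight and boundedly many letters. Now apply the Lipschitz property of $f$. ∎

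### 3.2 Lipschitz functions of random words

Put $D=L(2H+1)$.

**Lemma 3.** *Let $\mathcal M$ be strongly connected. Let $x_1,\dots,x_r$ be independent words of prescribed lengths with sum $n\ge1$, each generated by $\mathcal M$ from a prescribed state. Let $F$ be an $L$-Lipschitz function of these words.*

1. *Changing one of the starting states changes $\mathbb EF$ by at most $2LH$, and hence by at most $D$.*
2. *For $t>0$, each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $\exp(-2t^2/(nD^2))$.*

*Proof.* (1) Generate $w$ from a state $s'$, and let $t$ be the first time at which the chain is in $s$. Then $w[t+1,t+\ell]$ is distributed as a word of length $\ell$ generated from $s$. Its edit distance from $w[1,\ell]$ is at most $2t$, and $\mathbb Et\le H$.

(2) Reveal the $n$ edges one at a time. Two choices of the next edge differ in one letter and in the state from which the rest of the current word is generated. By (1), the corresponding conditional expectations of $F$ differ by at most $L+2LH=D$. Apply the Azuma–Hoeffding inequality. ∎

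## 4 The exact value problems

It is undecidable whether a context-free language $K\subseteq\Delta^*$ equals $\Delta^*$ [11]. Let $\#$ be a letter outside $\Delta$.

**Theorem 4.** *For subadditive 1-Lipschitz Sum-PDA, it is undecidable whether $\mathbb E(\mathcal A)=0$, and it is undecidable whether $\mathbb W(\mathcal A)=0$.*

*Proof.* Let $\mathcal A$ compute the edit distance to $(K\#)^*$. If $K=\Delta^*$, all values are at most 1, so both quantities vanish.

If some $u\in\Delta^*$ is not in $K$, then no word of $(K\#)^*$ contains $\#u\#$. Disjoint occurrences of this factor require separate edits, and almost every word has a positive density of them. Hence $\mathbb W(\mathcal A)\ge\mathbb E(\mathcal A)>0$. ∎

## 5 The approximation problems

We next show that approximation fails without the Lipschitz condition, and also with a more powerful storage. The first reduction adapts the PSPACE-hardness argument of [17].

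**Theorem 5.** *No algorithm approximates $\mathbb E(\mathcal A)$ within $1/3$ for all Sum-PDA that satisfy $\mathcal A(w)\le|w|$ for every $w$.*

*Proof.* Let $\mathcal A$ choose between checking $w\in(K\#)^*\Delta^*$ for free and paying 1 per letter. If $K=\Delta^*$, every rate is 0. If some $u\in\Delta^*$ is not in $K$, then almost every word contains $\#u\#$ and has rate 1. ∎

Indexed languages [1] are the languages of second-order pushdown automata. We extend $\mathbb E$ and $\mathbb W$ to the functions $\mathrm{ed}(\cdot,K)$ for such $K$.

**Theorem 6.** *No algorithm, given an indexed grammar for a non-empty language $K\subseteq\{0,1\}^*$ closed under concatenation, approximates the expected rate of $\mathrm{ed}(\cdot,K)$ within $1/100$. The same holds for the worst-case rate.*

*Proof.* Consider a probabilistic finite automaton over an alphabet $\Phi$, with rational transition matrices $P_a$ and acceptance probabilities $\Pr(x)$. No algorithm separates the case where $\Pr(x)>0.99$ for some $x$ from the case where $\Pr(x)\le0.01$ for all $x$ [15].

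Let $d\ge2$ be a common denominator of the transition probabilities, and let $\ell\ge100\log_2(|\Phi|+2)$ be an integer. We define the *pattern* of $x\in\Phi^*$. Start with the initial state. For each successive letter $a$ of $x$, replace every state $p$ by a fixed list of $d$ states in which each $p'$ occurs $dP_a(p,p')$ times. Finally, replace accepting states by $\star^\ell$ and other states by $0^\ell$. The pattern has length $\ell d^{|x|}$, and its fraction of stars is $\Pr(x)$.

Let $K$ consist of all concatenations of patterns, with each star replaced by an arbitrary bit. An indexed grammar generates a pattern by guessing $x$ on its stack and passing the remaining stack to all $d$ successors of a state. So $K$ is effectively indexed.

In the first case, repeating one pattern shows that $\mathrm{ed}(w,K)\le|w|/100+O(1)$ for all $w$.

In the second case, $K$ has at most $2^{n/50}$ words of length $n$. Indeed, if the patterns of $x_1,\dots,x_j$ have total length $n$, then $\sum_i(|x_i|+1)\le n/\ell$. There are at most $(|\Phi|+2)^{n/\ell}\le2^{n/100}$ such sequences, and each has at most $n/100$ stars.

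A word of length $n$ within distance $n/20$ of $K$ is described by a word of $K$ of length at most $21n/20$ and a list of at most $21n/20$ instructions. At most $n/20$ instructions are one of *flip*, *delete*, *insert 0* and *insert 1*, and the others are *copy*. The number of such words is at most
$$n^{O(1)}\cdot2^{0.021n}\cdot(4\cdot21e)^{n/20}=O(2^{n/2}).$$
By the Borel–Cantelli lemma, almost every word has rate at least $1/20$.

Thus both quantities are at most $1/100$ in the first case and at least $1/20$ in the second. ∎

## 6 Approximating Lipschitz automata by sampling

In this section $f$ is computed by an $L$-Lipschitz Sum-PDA and $\mathcal M$ is strongly connected. Section 7 removes the latter assumption.

**Key ideas.** The algorithm of [17] lets a run jump to any reachable state once every $k$ letters. With a stack this is too generous. An automaton for palindromes could use each jump to load the next $k$ letters, and it would never pay.

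We cut derivation trees instead. A piece with about $k$ letters is attached to the rest of the tree through two nonterminals and two lengths. For a fixed grammar, there are therefore only $2^{O(n\log k/k)}$ arrangements of pieces over $n$ letters. This is too few to exploit the fluctuations of a random word. We can thus fix the arrangement before the word is drawn, charge each piece its expected cost, and optimise by linear programming.

### 6.1 Skeletons

Fix $k\ge1$. A *type* has a source, a list of targets, a length and a cost. There are three kinds.

| Type | Source | Targets | Length | Cost |
|---|---|---|---|---|
| a rule $X\to YZ$ | $X$ | $Y,Z$ | $0$ | the weight of the rule |
| $(X,i)$ with $1\le i\le2k$ | $X$ | none | $i$ | $c_X$ |
| $(X,Y,i,j)$ with $i,j\ge0$, $1\le i+j\le2k$ and $c_{X,Y}$ finite | $X$ | $Y$ | $i+j$ | $c_{X,Y}$ |

There are fewer than $J=3|V|^3(2k+1)^2$ types.

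An *$X$-skeleton* is a finite ordered tree labelled by types. Its root has source $X$, and the sources of the children of each node are the targets of that node. The length $|\sigma|$ of a skeleton is the sum of the lengths of its types. A skeleton is determined by its preorder list of types, so at most $J^m$ skeletons have at most $m$ nodes.

An $X_0$-skeleton $\sigma$ of length $n$ distributes the positions $1,\dots,n$ among its nodes, starting from the root. A rule splits its interval between its children according to their lengths. A node $(X,i)$ keeps its interval. A node $(X,Y,i,j)$ keeps the first $i$ and the last $j$ positions and passes on the rest. For $|w|=n$, let $F_\sigma(w)$ be the sum of the costs of all nodes, each evaluated on the factors of $w$ that it keeps.

**Lemma 7.** *Let $|w|=n>k$. Every $X_0$-skeleton $\sigma$ of length $n$ satisfies $f(w)\le F_\sigma(w)$. Equality holds for some such $\sigma$ with at most $4n/k$ nodes.*

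*Proof.* Glue together the trees and contexts that attain the relaxed costs. This gives a derivation of a word $w'$ with $f(w')+L\,\mathrm{ed}(w,w')\le F_\sigma(w)$. The left-hand side is at least $f(w)$.

For the second claim, take a cheapest derivation tree of $w$. Call a node *heavy* if it derives more than $k$ letters. We cut the tree into pieces.

- Let $m_0$ be the number of heavy nodes without heavy children. Their subtrees are disjoint and have between $k+1$ and $2k$ letters, so $m_0\le n/k$. Each of these subtrees is a piece.
- Exactly $m_0-1$ nodes have two heavy children. The rule at each of them is a piece.
- The other heavy nodes form at most $2m_0-1$ paths. Each of these nodes has one child off the path, with between 1 and $k$ letters. Cut each path from the top into contexts, closing a context as soon as it has at least $k$ letters. Every context has between 1 and $2k$ letters, and at most one per path has fewer than $k$.

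At most $n/k-m_0$ contexts have $k$ or more letters. Hence there are at most $3m_0+n/k\le4n/k$ pieces. Their types form a skeleton $\sigma$. The relaxed cost of a piece is at most its weight, so $F_\sigma(w)\le f(w)$. ∎

### 6.2 Cheapest skeletons

Give each type $\tau$ a rational *price* $\omega(\tau)\ge0$, and extend prices additively. A *loop* is what remains of an $X$-skeleton after removing a proper subtree that is itself an $X$-skeleton. Loops have positive length.

Every derivation tree is a skeleton, if we read $X\to a$ as $(X,1)$. So loops exist, because derivation trees can be arbitrarily large. Moreover, every loop can be inserted any number of times into some $X_0$-skeleton. Let $\rho$ be the infimum of price divided by length over all loops.

**Lemma 8.** *The number $\rho$ is computable in time polynomial in $J$ and the bit size of the prices. There is a constant $C'$ such that $\omega(\sigma)\ge\rho|\sigma|-C'$ for all $X_0$-skeletons $\sigma$.*

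*Proof.* Consider the linear program that maximises $y$ subject to
$$h_X\le\omega(\tau)-y|\tau|+\sum_{Y\text{ a target of }\tau}h_Y$$
for every type $\tau$, where $X$ is the source of $\tau$ and targets are counted with multiplicity. By induction, a feasible solution satisfies $h_X\le\omega(\sigma)-y|\sigma|$ for every $X$-skeleton $\sigma$. Repeating a loop shows that $y\le\rho$.

Conversely, let $y=\rho$ and let $h_X$ be the minimum of $\omega(\sigma)-\rho|\sigma|$ over $X$-skeletons. Removing a loop does not increase this expression, and only finitely many skeletons have no loop. So the minimum exists, and these numbers satisfy the constraints. Hence $\rho$ is the optimum, and we can take $C'=-h_{X_0}$. ∎

### 6.3 Random words

Fix a state $s_*$ of $\mathcal M$. Let $e(\tau)$ be the expected cost of a type $\tau$ when its arguments have the lengths specified by $\tau$ and are generated independently from $s_*$. For a rule, $e(\tau)$ is its weight.

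**Lemma 9.** *Let $0<\eta\le1$ and $k\ge8(D/\eta)^2\ln(J|S|^2)$. Suppose that*
$$e(\tau)+2D\le\omega(\tau)\le e(\tau)+4D$$
*for every type $\tau$. Then, for every initial state,*
$$\limsup_n\frac{\mathbb Ef(w[1,n])}{n}\le\rho
\qquad\text{and, almost surely,}\qquad
\liminf_n\frac{f(w[1,n])}{n}\ge\rho-2\eta .$$

*Proof.* *The upper bound.* Fix an $X_0$-skeleton $\sigma$ of length $n>k$, and a node of type $\tau$ that keeps factors $u$ and $v$, in this order. Condition on the path of $\mathcal M$ before $v$. By Lemma 3(1), replacing $v$ with an independent word generated from $s_*$ changes the expected cost by at most $D$. We can then replace $u$ in the same way. So the expected cost of the node is at most $e(\tau)+2D\le\omega(\tau)$. This also holds for the other kinds of nodes. By Lemma 7,
$$\mathbb Ef(w[1,n])\le\omega(\sigma).$$
Now repeat a loop whose ratio is close to $\rho$. The resulting lengths form an arithmetic progression, and the Lipschitz property covers the lengths in between.

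*The lower bound.* Put $m=4n/k$. Fix an $X_0$-skeleton $\sigma$ of length $n$ with at most $m$ nodes. It cuts $w[1,n]$ into $r\le2m$ non-empty factors. Summing over the states in which these factors begin gives
$$\mathbb P(\text{the factors are }x_1,\dots,x_r)\le\sum_{s_1,\dots,s_r\in S}\ \prod_{i=1}^r\mathbb P_{s_i}(x_i),\tag{1}$$
where $\mathbb P_s(x)$ is the probability of generating $x$ from $s$.

Each summand is a product law to which Lemma 3 applies. Under this law,
$$\mathbb EF_\sigma\ge\sum_{\tau\text{ in }\sigma}\big(e(\tau)-2D\big)\ge\omega(\sigma)-6Dm\ge\omega(\sigma)-\eta n .$$
The last step uses $k\ge24D/\eta$, which holds because $\ln J\ge3$. By Lemma 3(2) and (1),
$$\mathbb P\big(F_\sigma(w[1,n])\le\omega(\sigma)-2\eta n\big)\le|S|^{2m}\exp(-2\eta^2n/D^2).$$

The probability that this happens for some such $\sigma$ is at most
$$(J|S|^2)^{4n/k}\exp(-2\eta^2n/D^2)\le\exp(-\eta^2n/D^2).$$
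By the Borel–Cantelli lemma, it almost surely happens for only finitely many $n$. For all other $n>k$, the skeleton given by Lemma 7 satisfies
$$f(w[1,n])=F_\sigma(w[1,n])\ge\omega(\sigma)-2\eta n\ge(\rho-2\eta)n-C'. \qquad∎$$

### 6.4 Approximation algorithms

**Lemma 10.** *If $\mathcal M$ is strongly connected, then $f(w[1,n])/n$ converges almost surely and in mean to a constant $\mu$ that does not depend on the initial state. This constant can be computed within any $\epsilon>0$. A randomised algorithm does so with failure probability at most $\gamma$, in time polynomial in $|\mathcal A|$, $|\mathcal M|$, $L$, $H$, $1/\epsilon$ and $\log(1/\gamma)$.*

*Proof.* By Lemma 3(2) and the Borel–Cantelli lemma, $f(w[1,n])-\mathbb Ef(w[1,n])=o(n)$ almost surely.

For each $\eta$, the hypothesis of Lemma 9 holds for some
$$k=O\big((D/\eta)^2\log(|V||S|D/\eta)\big).$$
So the lower and upper limits of $\mathbb Ef(w[1,n])/n$, for all initial states, lie in the interval $[\rho-2\eta,\rho]$. Since $\eta$ is arbitrary, they all coincide.

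The algorithm takes $\eta=\min(1,\epsilon/2)$. It estimates each $e(\tau)$ within $D$, adds $3D$ to obtain $\omega(\tau)$, and returns $\rho$ by Lemma 8.

On arguments of the prescribed lengths, the cost of a type ranges over an interval of length at most $2kL$. Hence $O(k^2\log(J/\gamma))$ samples per type make all estimates accurate with probability at least $1-\gamma$. Each sample is evaluated in polynomial time by Lemma 2. A deterministic algorithm computes $e(\tau)$ exactly by enumerating the arguments. ∎

## 7 Arbitrary chains and infinite runs

**Theorem 11.** *Let $\mathcal A$ be an $L$-Lipschitz Sum-PDA, and let $\mathcal M$ be a Markov chain with hitting time $H$.*

1. *Almost surely, $\mathcal A(w[1,n])/n$ converges to a number that depends only on the BSCC entered by the chain.*
2. *The approximate expected value and distribution questions are computable. A randomised algorithm solves them with probability at least $2/3$, in time polynomial in the input size, $L$, $H$ and $1/\epsilon$.*

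*Proof.* Removing a prefix of length $t$ changes the value by at most $Lt$. So the part of the word generated before a BSCC $B$ is entered does not affect the limit. By the strong Markov property, the limit is almost surely the constant $\mu_B$ given by Lemma 10.

The probabilities $p_B$ of entering the BSCCs are computable in polynomial time. Compute $\tilde\mu_B$ within $\epsilon$ of $\mu_B$, using $\gamma=1/(3|S|)$. Return $\sum_Bp_B\tilde\mu_B$ for the expected value, and $\sum_{B:\,\tilde\mu_B\le\lambda}p_B$ for the distribution. ∎

The cheapest runs on different prefixes need not extend one another. So LimAvg-PDA require a further argument, for which we use the standard decomposition of a run into steps [14].

**Theorem 12.** *Let $\mathcal A$ be a LimAvg-PDA that is tolerant with penalty $L$. Almost surely, its value depends only on the BSCC entered by $\mathcal M$. Theorem 11(2) holds for $\mathcal A$.*

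*Proof.* Let $h=(q,Z)$ be a reachable head. Consider runs over a word $u$ that start in $q$ with $Z$ as the only stack symbol, never empty the stack, and end with head $h$. Let $f_h(u)$ be the least weight of such a run.

The function $f_h$ is computed by a Sum-PDA of linear size. By tolerance, $f_h(u)\le L|u|$, and inserting or deleting a letter changes $f_h$ by at most $L$. So $f_h$ is $2L$-Lipschitz. Let $\mu_{h,B}$ be its almost-sure rate in a BSCC $B$. We show that when the chain enters $B$, the value of $w$ is almost surely $\min_h\mu_{h,B}$.

Consider any run on $w$. A *step* is a moment after which the stack never becomes lower than it is at that moment. There are infinitely many steps, and infinitely many of them share a head $h$. Let $n_0\le n_1\le\cdots$ be the numbers of letters read at these steps. They tend to infinity. The weight accumulated by the step with index $i$ is at least
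$$f_h(w[n_0+1,n_i])\ge f_h(w[1,n_i])-Ln_0 .$$
So, on the almost-sure event that Theorem 11(1) holds for all $f_h$, the run has value at least $\mu_{h,B}$.

Conversely, fix $h$ and $\eta>0$. Choose $N$ such that, from every state of $B$, the expected value of $f_h$ on the next $N$ letters is at most $(\mu_{h,B}+\eta)N$. Reach $h$ by silent transitions. Then concatenate runs that attain $f_h$ on the successive $N$-letter blocks of $w$. The weights of these runs are at most $LN$. By the Azuma–Hoeffding inequality, the average of their deviations from their conditional expectations almost surely tends to 0. So this run almost surely has value at most $\mu_{h,B}+\eta$.

Reachable heads are computable in polynomial time by emptiness tests. We approximate every $\mu_{h,B}$ by Lemma 10, take minima, and finish as in Theorem 11. ∎

## 8 From the average case to the worst case

A Markov chain is *compatible* with a system $\mathcal T$ if every finite word that it generates with positive probability labels a path of $\mathcal T$.

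**Theorem 13.** *Let $\mathcal A$ be a subadditive Lipschitz Sum-PDA, and let $\mathcal T$ be a system. The following numbers are equal:*

1. *the worst-case rate $\mathbb W_{\mathcal T}(\mathcal A)$;*
2. *the supremum of $\mathbb E_{\mathcal M}(\mathcal A)$ over Markov chains compatible with $\mathcal T$;*
3. *the supremum of the rates of the words $z^\omega$, where $z$ labels a non-empty closed path of $\mathcal T$.*

*The approximate worst-case question is computable for such automata.*

Write $W=\mathbb W_{\mathcal T}(\mathcal A)$. The sequence $W_n$ is subadditive, so $W=\lim_nW_n/n=\inf_nW_n/n$.

We may assume that the letters are the edges of $\mathcal T$, by letting the automaton read edges and act on their labels. This preserves both hypotheses. We use the notation of Section 3.1 for this automaton.

**Proof plan.** Repeating an expensive word need not give an expensive word, because the stack may match one copy against another. We therefore start from an ergodic measure of rate $W$. We show that two independent samples of it can hardly ever be matched at a lower rate. We then repeat $r$ such samples cyclically. A derivation can still match a sample with another copy of itself, but the nesting of a single stack allows this for only an $O(1/r)$ fraction of the letters.

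### 8.1 Independent samples

Let $T$ be the shift on bi-infinite words. The first lemma is a known principle for subadditive functions [18], and we include its short proof.

**Lemma 14.** *There is an ergodic shift-invariant probability measure $\nu$, concentrated on the paths of one strongly connected component of $\mathcal T$, such that $f(w[1,n])/n\to W$ almost surely.*

*Proof.* Let $z_N$ be a path of length $N$ with $f(z_N)=W_N\ge NW$. Let $\nu_N$ be the law of a uniformly random shift of its bi-infinite repetition.

Fix $n$. Cut $z_N$ into $n$-letter blocks and two shorter ends, at each of the $n$ possible offsets. Summing the resulting subadditive inequalities gives
$$n\,f(z_N)\le N\,\mathbb E_{\nu_N}f(w[1,n])+O_n(1).$$
So any weak limit point of $(\nu_N)$ is a shift-invariant measure with $\mathbb Ef(w[1,n])\ge nW$ for all $n$. It is concentrated on paths, since the seams between copies of $z_N$ have vanishing density.

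By Kingman's theorem, $f(w[1,n])/n$ converges almost surely under this measure. The limit is at most $W$ and has mean at least $W$, so it equals $W$ almost surely. Take for $\nu$ an ergodic component that retains these almost-sure properties. Any two edges of positive probability occur in both orders in almost every path, so they lie in the same component of $\mathcal T$. ∎

A *sample* of length $n$ is a word distributed as $w[1,n]$ under $\nu$.

**Lemma 15.** *Let $u,v$ be independent samples of lengths $i,j$. Then $\mathbb E\,c_{X,X}(u,v)\ge W(i+j)$ for every $X\in V$.*

*Proof.* Assume $i+j>0$, and fix integers $m,R\ge1$. Draw $w$ from $\nu$, and independently draw $d$ uniformly from $\{0,\dots,R-1\}$. Write
$$w[1,\,m(i+j)+d]=u_m\cdots u_1\;y\;v_1\cdots v_m,$$
where $|u_t|=i$, $|y|=d$ and $|v_t|=j$. Deleting $y$ and applying Lemma 2(2,3) gives
$$f(w[1,\,m(i+j)+d])\le\sum_{t=1}^mc_{X,X}(u_t,v_t)+C+LR.\tag{2}$$

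The position of $u_t$ does not depend on $d$, while $v_t$ is shifted by $d$. For words $\alpha,\beta$ of lengths $i,j$, it follows that
$$\big|\mathbb P(u_t=\alpha,\ v_t=\beta)-\nu(\alpha)\nu(\beta)\big|\le\mathbb E\,\big|\mathrm{fr}_R(\beta)-\nu(\beta)\big|.$$
Here $\nu(\alpha)$ is the probability that a sample equals $\alpha$, and $\mathrm{fr}_R(\beta)$ is the frequency of $\beta$ over $R$ consecutive starting positions. The right-hand side does not depend on $t$ or $m$. By the ergodic theorem, it tends to 0 as $R\to\infty$.

Take expectations in (2), divide by $m$, and let $m\to\infty$. By Lemma 14 and bounded convergence, the left-hand side tends to $W(i+j)$. Now let $R\to\infty$. ∎

We next turn this bound on the mean into a bound that holds for all factors at once.

**Lemma 16.** *Let $\delta>0$ and $r\ge2$. For arbitrarily large $b$, there are paths $x_0,\dots,x_{r-1}$ of length $b$ in one strongly connected component of $\mathcal T$ with the following properties.*

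1. *$f(u)\ge W|u|-\delta b$ for every factor $u$ of every $x_i$.*
2. *$c_{X,X}(u,v)\ge W|uv|-\delta b$ whenever $X\in V$, $i\ne j$, $u$ is a factor of $x_i$, and $v$ is a factor of $x_j$.*

*Proof.* Fix $X$ and integers $p,q\ge0$. For $(x,y)$ drawn from $\nu\times\nu$, put
$$g_n(x,y)=c_{X,X}\big(x[1,pn],\ y[1-qn,0]\big).$$
By Lemma 2(2), these functions satisfy the hypothesis of Kingman's theorem for the map $T^p\times T^{-q}$. So $g_n/n$ converges to some $g$. By Lemma 15, $\mathbb Eg\ge W(p+q)$.

Shifting $x$ alone, or $y$ alone, changes $g_n$ by at most $2L$. Thus $g$ is invariant under each of the two shifts separately. By ergodicity of $\nu$ and Fubini's theorem, $g$ is almost surely constant. Hence
$$\lim_n g_n/n\ge W(p+q)\quad\text{almost surely.}\tag{3}$$

Fix an integer $R\ge8(L+W)/\delta$, put $b=Rn$, and draw $x_0,\dots,x_{r-1}$ as independent samples of length $b$. Divide each into $R$ cells of length $n$. Call a factor *aligned* if it consists of whole cells.

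The number of choices of $X$, $i$, $j$ and aligned factors does not depend on $n$. By stationarity, (3) and Lemma 14, the probability that (1) and (2) hold for all aligned factors, with $\delta/2$ in place of $\delta$, tends to 1 as $n\to\infty$.

Every factor becomes aligned after deleting fewer than $2n$ letters. Doing so changes the difference between the two sides of (1) or (2) by at most $4n(L+W)\le\delta b/2$. ∎

### 8.2 Periodic words

A set of pairs $i<j$ of integers is *non-crossing* if it has no two pairs with $i<i'<j<j'$. A non-crossing set on $N$ points has at most $2N$ pairs, since it is the edge set of an outerplanar graph.

**Lemma 17.** *Let $x_0,\dots,x_{r-1}$ be as in Lemma 16, and let $z=x_0\cdots x_{r-1}$. For every $m\ge1$,*
$$\frac{f(z^m)}{|z^m|}\ \ge\ W-6|V|\Big(\delta+\frac Cb\Big)-\frac{4W}{r}.$$

*Proof.* The word $z^m$ consists of $N=rm$ *blocks* of length $b$, numbered from 0. Take a cheapest derivation tree of it.

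The *span* of a node is the pair $(i,j)$ of blocks that contain its first and its last letter. The node is *wide* if $i<j$, and *narrow* otherwise. The intervals derived by two nodes are nested or disjoint. So the spans of wide nodes form a non-crossing set, and there are at most $2N$ of them.

*Cutting the tree.* All wide nodes with a given span $(i,j)$ derive the last letter of block $i$. They therefore lie on one branch, and they are consecutive on it. The context between two nodes of this path has a yield $(u,v)$ with $u$ inside block $i$ and $v$ inside block $j$.

Process each such path from the top. If the current node has nonterminal $X$, go to the last node of the path with nonterminal $X$ and *mark* it. The part passed over is an $(X,X)$-context, possibly trivial. Continue from the next node of the path. This marks at most $|V|$ nodes of the path, including its last node.

The tree now splits into these contexts, the rules at the marked nodes, and the subtrees rooted at narrow children of marked nodes. Only the contexts and the subtrees carry letters. There are at most three of them per marked node, and so at most $6|V|N$ in total.

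*The weights of the pieces.* By Lemma 2(3) and Lemma 16(1), a narrow subtree with yield $u$ has weight at least $W|u|-\delta b-C$.

Call a span $(i,j)$ of a wide node *exceptional* if $i\equiv j\pmod r$. By Lemma 16(2), a context with yield $(u,v)$ on a non-exceptional path has weight at least $W|uv|-\delta b$. The contexts on an exceptional path have non-negative weight and carry at most $2b$ letters altogether.

*Counting exceptional spans.* Map each exceptional span $(i,j)$ to $(\lfloor i/r\rfloor,\lfloor j/r\rfloor)$. The images form a non-crossing set on $m$ points.

This map is injective. Two exceptional spans with the same image have the same difference $j-i\ge r$. If they were distinct, with $i<i'$, we would have $i<i'<i+r\le j<j'$, which is a crossing. So there are at most $2m$ exceptional spans.

Adding up the weights gives
$$f(z^m)\ge WNb-6|V|N(\delta b+C)-4mbW.$$
Divide by $|z^m|=Nb$. ∎

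### 8.3 The algorithm

*Proof of Theorem 13.* Every infinite path has rate at most $W$. A periodic path is generated by a compatible chain that consists of a single cycle. So (1) $\ge$ (2) $\ge$ (3).

For the converse, take the paths $x_i$ from Lemma 16. They lie in one strongly connected component. We can therefore join them into a closed path
$$z'=x_0y_0\cdots x_{r-1}y_{r-1},$$
where each $y_i$ is shorter than the number of vertices of $\mathcal T$. By the Lipschitz property, inserting the $y_i$ changes the rate by $O(1/b)$, with a constant that depends only on $\mathcal A$ and $\mathcal T$. By Lemma 17, the rate of $(z')^\omega$ is at least
$$W-6|V|\delta-4W/r-O(1/b).$$
Choosing $\delta$ small, $r$ large, and then $b$ large shows that (3) $\ge$ (1).

The algorithm proceeds in rounds. In round $n$ it computes $W_n/n$ by enumeration, which is an upper bound on $W$. It also approximates, within $1/n$, the rate of $z^\omega$ for every closed path $z$ of length at most $n$, using the deterministic algorithm of Lemma 10. Subtracting $1/n$ gives lower bounds on $W$. The best upper bound and the best lower bound both converge to $W$, and the algorithm stops when they differ by at most $\epsilon$. ∎

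**Corollary 18.** *Given an infinite regular language $R$ and a non-empty context-free language $K$ closed under concatenation, one can compute*
$$\limsup_{w\in R,\ |w|\to\infty}\frac{\mathrm{ed}(w,K)}{|w|}$$
*to any precision.*

*Proof.* Let $\mathcal T$ be a finite automaton for $R$ in which every state is reachable and can reach an accepting state. Every label of a path extends to a word of $R$ by adding boundedly many letters. So the displayed quantity is the worst-case rate over $\mathcal T$ of the automaton from Example 1. ∎

## References

[1] A. V. Aho. Indexed grammars—an extension of context-free grammars. *J. ACM* 15, 1968.

[2] A. V. Aho and T. G. Peterson. A minimum distance error-correcting parser for context-free languages. *SIAM J. Comput.* 1, 1972.

[3] K. S. Alexander. The rate of convergence of the mean length of the longest common subsequence. *Ann. Appl. Probab.* 4, 1994.

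[4] M. Benedikt, G. Puppis and C. Riveros. The per-character cost of repairing word languages. *Theoret. Comput. Sci.* 539, 2014.

[5] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.

[6] K. Chatterjee, T. A. Henzinger, R. Ibsen-Jensen and J. Otop. Edit distance for pushdown automata. *Log. Methods Comput. Sci.* 13, 2017. arXiv:1504.08259.

[7] K. Chatterjee, T. A. Henzinger and J. Otop. Quantitative automata under probabilistic semantics. *LICS*, 2016. arXiv:1604.06764.

[8] K. Chatterjee and Y. Velner. Mean-payoff pushdown games. *LICS*, 2012.

[9] T. Colcombet and L. Daviaud. Approximate comparison of distance automata. *STACS*, 2013.

[10] S. Gadgil and M. Krishnapur. Random words in free groups, non-crossing matchings and RNA secondary structures. arXiv:2007.12109.

[11] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979.

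[12] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 1968.

[13] D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.* 6, 1977.

[14] C. Löding, P. Madhusudan and O. Serre. Visibly pushdown games. *FSTTCS*, 2004.

[15] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[16] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[17] J. Michaliszyn and J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *J. Comput. Syst. Sci.*, doi:10.1016/j.jcss.2019.10.001.

[18] S. J. Schreiber. On growth rates of subadditive functions for semiflows. *J. Differential Equations* 148, 1998.
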